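# Exact Safety–Efficiency Exponents for Finite-State Switching in Partially Observed Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertified primary controller can be safeguarded by switching to a stabilizing fallback controller whenever their inputs differ by $M$ or more. For a stabilizing primary controller and a long enough dwell time, the resulting performance loss is known to be $\mathcal O(\exp(-\text{constant}\cdot M^2))$. We ask how much better any finite-state supervisor reading the same difference can do. The supervisor must keep the long-run mean-square deviation from the fallback input at most $M^2$ against every causal primary controller, even one that sees the supervisor's state. Suppose that the primary controller is in fact LQG-optimal, and that $q$ supervisor states select it. We prove that the least loss is (1) $\exp(-(1+o(1))qM^2/2\sigma^2)$ for randomized supervisors as $M\to\infty$, uniformly in $q$; (2) $\exp(-(1+o(1))qM^2/2\gamma^2)$ for deterministic supervisors as $q,M\to\infty$. Here $\sigma>0$ and $\gamma$ are the generalized $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm of the closed loop from the noise to the difference. Both exponents are attained by simple counters.

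## 1. Introduction

A controller learned from data may perform well without carrying any stability certificate. It can still be deployed if a supervisor is ready to hand the plant over to a conservative controller that is known to be stabilizing. For partially observed linear-Gaussian systems, Lu and Mo (2022c) proposed a simple supervisor of this kind: when the two candidate inputs differ by $M$ or more, use the fallback controller for $t$ steps. They showed that the linear-quadratic (LQ) cost is $\mathcal O(M^2)$ for any primary controller. For a stabilizing primary controller and large $t$, they bounded the loss caused by switching by $\mathcal O(t^{1/4}\exp(-\text{constant}\cdot M^2))$.

That supervisor is an automaton with $t+1$ states, and $t$ of them only count down the dwell time. In this paper we ask what the best use of those states would be: *at a given level of safety, how small can a finite-state supervisor make the loss?*

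We consider time-invariant supervisors that read the difference of the two inputs. Such a supervisor is *$M$-safe* if no causal primary controller, even one that sees its state, can push the long-run mean-square deviation from the fallback input above $M^2$. Let $q$ be the number of states in which the primary input is applied. Under the stability assumptions of Section 2, and for the optimal Linear-Quadratic-Gaussian (LQG) primary controller, we prove the following.

1. The least loss of an $M$-safe supervisor is $\exp(-(1+o(1))qM^2/2\sigma^2)$ as $M\to\infty$, uniformly in $q$. Here $\sigma^2$ is the largest stationary variance of the input difference in any direction. A randomized counter with a single fallback state attains this exponent, and further fallback states cannot improve it.
2. For deterministic supervisors, as $q,M\to\infty$, the same law holds with $\sigma$ replaced by a closed-loop $\mathcal H_\infty$ norm $\gamma\ge\sigma$. Thus randomization asymptotically saves a factor $\gamma^2/\sigma^2$ in $q$.
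3. The rule of Lu and Mo, with any sufficiently large fixed dwell time, has loss $\exp(-(1+o(1))M^2/2\sigma^2)$. Its exponent is optimal for $q=1$, but the same $t+1$ states can give an exponent $t$ times larger.

For any other primary controller that satisfies the assumptions, the same statements hold for the fraction of time spent in fallback, and the upper bounds hold for the LQ loss.

### Related works

**Switched control systems.** Pairing an unverified controller with a verified one is the idea of the Simplex architecture (Seto et al., 1998). Wintz et al. (2022) prove stability of such a scheme for nonlinear systems. Lu and Mo (2022a,b) bound the loss under state feedback, and Lu and Mo (2022c) under output feedback. These are upper bounds for particular rules, with constants taken from Lyapunov inequalities. We know of no earlier lower bound over all finite-state supervisors.

**Testing with finite memory.** Hellman and Cover (1970) found the least error of a finite-state test between two i.i.d. sources, and showed (1971) that randomization saves memory. For deterministic tests, Berg et al. (2020) give upper and lower bounds on the exponent, which do not match in general. The closest work is that of Managoli and Prabhakaran (2026). They find the randomized exponent when an adversary who sees the machine's state picks each sample's distribution from a given set, on a finite alphabet. Our randomized counter is a Hellman–Cover counter with weighted transitions like theirs, and we likewise analyze it through balance equations.

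The randomized lower bounds in that literature compare likelihood ratios of independent samples. Here the observations are correlated, they react to the supervisor's decisions, and the adversary is unrestricted. Our lower bounds use a storage function in the sense of Willems (1972) instead.

**Cumulative triggers.** Our deterministic counter is a quantized form of the CUSUM statistic (Page, 1954), also known as a leaky bucket. The role of the spectral peak in large deviations of Gaussian energy is classical (Bryc and Dembo, 1997). What we add is the closed-loop analysis and the proof that no deterministic automaton has a better asymptotic exponent.

### Outline

Section 2 defines the class of supervisors and the two counters. Section 3 states the lower and upper bounds, and Section 4 evaluates them for a scalar plant. Section 5 concludes. The proofs are in the appendices.

### Notations

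We write $\|\cdot\|$ for the Euclidean or induced norm, $\|v\|_P^2=v^\top Pv$, and $a_+=\max\{a,0\}$. A matrix is stable if its spectral radius is below one.

The positive constants $c,c_1,c_2,t_0$, $M_0\ge3$ and $\rho<1$ depend only on the plant, the noise covariances, the cost weights and the two controllers. They never depend on $M,q,t$ or the supervisor. The value of $c$ may change from line to line.

If $\sup_k\mathbb E|Y(k)|<\infty$, then $\langle Y\rangle$ denotes the limit of $T^{-1}\sum_{k<T}\mathbb EY(k)$ along a sequence of horizons on which the finitely many averages under discussion all converge. Every sequence of horizons has such a subsequence, so our bounds on $\langle Y\rangle$ apply to both the lower and the upper limit. The *frequency* of an event is the average $\langle\cdot\rangle$ of its indicator.

## 2. Problem Formulation and Proposed Control Strategies

We use the setting of Lu and Mo (2022c). The plant is

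$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$

with $u(k)\in\mathbb R^m$, $x(0)=0$, $(A,B)$ controllable and $(A,C)$ observable. The noises $w(k)\sim\mathcal N(0,W)$ and $v(k)\sim\mathcal N(0,V)$ are all independent, with $W,V\succ0$. For weights $Q,R\succ0$, the cost is

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big).\tag{1}$$

The fallback controller ($i=0$) and the primary controller ($i=1$) are

$$z_i(k+1)=A_iz_i(k)+B_iu(k)+L_iy(k),\qquad u_i(k)=K_iz_i(k),\qquad z_i(0)=0.$$

Let $J_i$ be the cost of always applying $u_i$. The primary controller is *LQG-optimal* if $(A_1,B_1,L_1,K_1)=(A-L^*C,B,L^*,K^*)$, where $K^*$ is the optimal feedback gain and $L^*$ is the steady-state Kalman predictor gain.

**Assumption 1.** For $i=0,1$, the matrices $A_i$ and $\begin{bmatrix}A&BK_i\\L_iC&A_i+B_iK_i\end{bmatrix}$ are stable.

All statements about safety use only the case $i=0$.

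Let $d(k)=u_1(k)-u_0(k)$ be the *disagreement*. A *supervisor* is a finite set of states, each labelled primary ($\chi(\xi)=1$) or fallback ($\chi(\xi)=0$), together with a transition kernel $\mathsf P(\cdot\mid\xi,d)$ that is measurable in $d$. Starting from a given state $\xi(0)$, it draws $\xi(k+1)\sim\mathsf P(\cdot\mid\xi(k),d(k))$ using an independent random seed $\omega(k)$, and applies

$$u(k)=u_0(k)+e(k),\qquad e(k)=s(k)d(k),\qquad s(k)=\chi(\xi(k+1)).$$

It is *deterministic* if the kernel is always a point mass. The kernel may be designed with full knowledge of the system. We write $\mathbb E_{\xi,d}$ for expectation over the next state $\xi'\sim\mathsf P(\cdot\mid\xi,d)$.

To define safety, we allow the primary controller to be any *causal* one: $u_1(k)$ may be any measurable function of $k$, the past inputs and outputs, and $\xi(0),\dots,\xi(k)$. A supervisor is **$M$-safe** if

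$$\limsup_{T\to\infty}\frac1T\sup\mathbb E\sum_{k<T}\|e(k)\|^2\le M^2,\tag{2}$$

where the supremum is over all causal primary controllers and all initial supervisor states. If the supervisor is deterministic, seeing its state gives the primary controller nothing, since it could simulate that state. The rule of Lu and Mo is an $M$-safe deterministic supervisor with one primary state and $t$ fallback states.

Efficiency is evaluated for the linear primary controller of Assumption 1, through the loss $J-J_1$ and the fallback fraction

$$F=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb P(s(k)=0).$$

We propose two supervisors, each with $q\ge1$ primary states.

> **Algorithm 1 (randomized counter).**
> **Input:** $M>0$, $q$, and a rate $0<\varepsilon\le M^{-2}$.
> The states $0,\dots,q-1$ are primary and $q$ is the fallback state. Start at $0$. In state $i$, compute $b=\|d(k)\|^2-M^2$.
> 1. If $\varepsilon b>1$, move to $q$.
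> 2. If $0\le\varepsilon b\le1$, move to $\min\{i+1,q\}$ with probability $\varepsilon b$, and otherwise stay.
> 3. If $b<0$, move to $\max\{i-1,0\}$ with probability $\varepsilon|b|$, and otherwise stay.

> **Algorithm 2 (deterministic counter).**
> **Input:** $M\ge2$, $q$, and a dwell time $t\ge q$. Put $h=M^2-M$.
> Start at level $i=0$. At each step $k$ outside a dwell period:
> 1. Update $i\gets\max\{0,\ i+\lfloor(\|d(k)\|^2-M)/h\rfloor\}$.
> 2. If $i<q$, apply $u_1(k)$.
> 3. Otherwise $k$ is a *trigger*: apply $u_0$ at steps $k,\dots,k+t-1$, then resume at level $0$.

Algorithm 2 has primary states $0,\dots,q-1$ and fallback states $o_1,\dots,o_t$, where $o_t$ has the same outgoing transitions as level $0$. For $q=1$ it is exactly the rule of Lu and Mo.

## 3. Theoretical Results

We first show that (2) is equivalent to a bound on the worst-case LQ cost. We then bound the loss of every safe supervisor from below, and the loss of the two counters from above.

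### 3.1 Safety level and worst-case LQ cost

Let $\bar J$ be the worst-case cost, obtained by placing the supremum of (2) in front of the expectation in (1).

**Theorem 1.** There are $\kappa_-,\kappa_+>0$, depending only on the plant, the weights and the fallback controller, such that every supervisor satisfies

$$J_0+\kappa_-^2M_*^2\ \le\ \bar J\ \le\ \big(\sqrt{J_0}+\kappa_+M_*\big)^2,$$

where $M_*^2\in[0,\infty]$ is the left side of (2).

### 3.2 Lower bounds on the performance loss

Stack the states as $\mathscr X=(x,z_0,z_1)$ and the normalized noises as $\eta=(W^{-1/2}w,V^{-1/2}v)$. Put $\mathscr K_0=[0\ \ K_0\ \ 0]$, $\mathscr K_1=[0\ \ 0\ \ K_1]$, $\mathscr D=\mathscr K_1-\mathscr K_0$, and

$$\mathscr B=\begin{bmatrix}B\\B_0\\B_1\end{bmatrix},\quad
\mathscr A_i=\begin{bmatrix}A&0&0\\L_0C&A_0&0\\L_1C&0&A_1\end{bmatrix}+\mathscr B\mathscr K_i,\quad
\Gamma=\begin{bmatrix}W^{1/2}&0\\0&L_0V^{1/2}\\0&L_1V^{1/2}\end{bmatrix}.$$

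After reordering the blocks, each $\mathscr A_i$ is block triangular, and it is stable by Assumption 1. We have $d=\mathscr D\mathscr X$ and

$$\mathscr X(k+1)=\mathscr A_{s(k)}\mathscr X(k)+\Gamma\eta(k)=\mathscr A_0\mathscr X(k)+\mathscr Be(k)+\Gamma\eta(k).\tag{3}$$

Under the primary controller, the map from noise to disagreement is $H(z)=\sum_{j\ge1}H_jz^{-j}$, with $H_j=\mathscr D\mathscr A_1^{j-1}\Gamma$. Its generalized $\mathcal H_2$ norm and its $\mathcal H_\infty$ norm are

$$\sigma=\Big\|\sum_{j\ge1}H_jH_j^\top\Big\|^{1/2},\qquad\gamma=\max_{|z|=1}\|H(z)\|.$$

Parseval's identity gives $\sigma\le\gamma$. We exclude the case in which the two controllers never disagree.

**Assumption 2.** $\sigma>0$.

Assumptions 1 and 2 are in force in all statements about efficiency. Let $\nu$ be the first index with $H_\nu\ne0$, and let $\beta=\|H_\nu\|$.

The first lemma says that every safe supervisor implicitly keeps an account of the energy it has let through.

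**Lemma 2.** Every $M$-safe supervisor admits a real function $\phi$ on its states such that, for all $\xi$ and $d$,

$$\mathbb E_{\xi,d}\big[\phi(\xi')-\chi(\xi')\|d\|^2\big]\ge\phi(\xi)-M^2-1.\tag{4}$$

The second lemma says that the noise can produce a large disagreement whatever the supervisor has done before. Let $\mathcal F_k$ be generated by $\eta(j)$ for $j<k-\nu$ and $\omega(j)$ for $j<k$.

**Lemma 3.** The variables $d(0),\dots,d(k-1)$ and $\xi(0),\dots,\xi(k)$ are $\mathcal F_k$-measurable. Let $k\ge\nu$, $\ell\ge1$, $M\ge1$, $b>0$ and $0<\delta\le\beta/(10\ell M)$. Let $\hat d_0,\dots,\hat d_{\ell-1}$ be the values that $d(k),\dots,d(k+\ell-1)$ would take if $u_1$ were applied from step $k$ on. Let $\mathcal G$ be the event that they all have norm at least $\delta$. Then

$$\mathbb P\big(\|d(k)\|<\delta\mid\mathcal F_k\big)\le\delta/\beta,\tag{5}$$

$$\mathbb P\big(\mathcal G,\ \|\hat d_{\ell-1}\|^2\ge b\mid\mathcal F_k\big)\ge\frac1{20M}\exp\Big(-\frac b2(1+M^{-2})(\sigma^{-2}+c\rho^\ell)\Big),\tag{6}$$

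$$\mathbb P\Big(\mathcal G,\ \sum_{i<\ell}\|\hat d_i\|^2\ge b\ \Big|\ \mathcal F_k\Big)\ge\frac1{20M}\exp\Big(-\frac b2(1+M^{-2})(\gamma^{-2}+c/\ell)\Big).\tag{7}$$

The third lemma is the usual completion of squares.

**Lemma 4.** If the primary controller is LQG-optimal and the supervisor is $M$-safe, then $J-J_1\ge\langle(1-s)\|d\|_R^2\rangle$.

These lemmas lead to the main theorem. It puts no limit on the finite number of fallback states.

**Theorem 5.** For all $q\ge1$ and $M\ge M_0$, every $M$-safe supervisor with at most $q$ primary states satisfies

$$F\ge\exp\Big(-\frac{qM^2}{2\sigma^2}-cq\log^2M\Big).\tag{8}$$

If the supervisor is deterministic, then also

$$F\ge\exp\Big(-\frac{qM^2}{2\gamma^2}-cq-c\sqrt q\,M^2\Big).\tag{9}$$

If the primary controller is LQG-optimal, both bounds hold with $J-J_1$ in place of $F$.

The proof sorts the primary states by $\phi$ and cuts the list at every gap larger than about $M^2$. A cluster of $j$ states can absorb energy of only about $jM^2$. The gap beneath it keeps the supervisor from dropping out too quickly, so the noise has time to deliver that energy. Multiplying the resulting probabilities over the clusters gives the exponent.

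### 3.3 Upper bounds on the performance loss

Let $d^{(i)}$ have the stationary Gaussian law of the disagreement when $u_i$ is always applied. Define the positive numbers

$$a^+=\mathbb E(\|d^{(1)}\|^2-M^2)_+,\qquad a_i^-=\mathbb E(M^2-\|d^{(i)}\|^2)_+,\qquad r=a^+/a_1^-.$$

**Theorem 6.** Algorithm 1 has the following properties.

1. It is $M$-safe. For every causal primary controller, $\mathbb E\sum_{k<T}\|e(k)\|^2\le TM^2+q/\varepsilon$.
2. For fixed $M$ and $q$, as $\varepsilon\to0$,
$$F\to\pi^*:=\frac{a_1^-r^q}{a_1^-r^q+a_0^-(1+r+\dots+r^{q-1})},\qquad J-J_1\to\pi^*(J_0-J_1).$$
3. For $M\ge M_0$, and for all $\varepsilon$ small enough depending on $M$, $q$ and the system,
$$\max\{F,|J-J_1|\}\le\exp\Big(-\frac{qM^2}{2\sigma^2}+cq\log M\Big).$$

**Theorem 7.** Algorithm 2 has the following properties.

1. It is $M$-safe. For every primary controller and every noise realization, the sum of $\|e(k)\|^2$ over any $T$ consecutive steps is at most $(T+q-1)M^2$.
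2. For $M\ge M_0$ and $t\ge\max\{q,t_0\}$,
$$F\le6t\,\mathcal E,\qquad|J-J_1|\le cqM^2t\,\mathcal E,\qquad\mathcal E:=\exp\Big(-\frac{q(M^2-3M)}{2\gamma^2}\Big).$$
3. If $q=1$, item 2 holds with $\sigma$ in place of $\gamma$.

### 3.4 The optimal trade-off

Let $F_{\rm ran}(q,M)$ be the infimum of $F$ over all $M$-safe supervisors with at most $q$ primary states. Let $F_{\rm det}(q,M)$ be the infimum over the deterministic ones.

**Corollary 8.** Under Assumptions 1 and 2:

1. The optimal exponents are
$$\lim_{M\to\infty}\frac{-\log F_{\rm ran}(q,M)}{qM^2}=\frac1{2\sigma^2}\quad\text{uniformly in }q,\qquad\lim_{q,M\to\infty}\frac{-\log F_{\rm det}(q,M)}{qM^2}=\frac1{2\gamma^2}.$$
2. The rule of Lu and Mo with fixed $t\ge t_0$ satisfies $-M^{-2}\log F\to1/(2\sigma^2)$ as $M\to\infty$.
3. Suppose that the primary controller is LQG-optimal. Then items 1 and 2 hold with $J-J_1$ in place of $F$. Moreover, among supervisors with at most $q$ primary states and $\bar J\le S$, the infimum of $J-J_1$ is $\exp(-\Theta(qS))$ for large $S$. This holds uniformly in $q$, with or without randomization.

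*Proof.* Combine Theorem 5 with Theorems 6 and 7, taking $t=\max\{q,t_0\}$ for the infima. For the last claim, Theorem 1 shows that $\bar J\le S$ implies $(\sqrt S/\kappa_-)$-safety and is implied by $((\sqrt S-\sqrt{J_0})/\kappa_+)$-safety. ∎

**Remark 9.** Both counters are safe for all admissible parameters, so they can be tuned without a model. Their transient guarantees differ. Algorithm 1 approaches its optimum as $\varepsilon\to0$, while its energy allowance $q/\varepsilon$ grows without bound. Algorithm 2 has the smaller exponent, but its allowance is only $(q-1)M^2$ and holds on every sample path.

## 4. Numerical Example

The quantities above have closed forms for a scalar plant. Take $A=0.9$, $B=C=1$, $Q=7$, $R=200$, $W=112$ and $V=3200$. Let $u_0\equiv0$, and let the primary controller be LQG-optimal.

The control and filter Riccati equations have solutions $25$ and $400$, so $K^*=-0.1$ and $L^*=0.1$. In steady state, $d$ is a first-order autoregression with innovation variance $0.36$. Its pole is $0.8$ under the primary controller and $0.9$ under the fallback controller. Hence $\sigma^2=1$ and $\gamma^2=9$, and Corollary 8 gives the following.

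| Supervisor | Leading term of $-\log(J-J_1)$ | Regime |
|---|---|---|
| Rule of Lu and Mo, fixed $t\ge t_0$ | $M^2/2$ | $M\to\infty$ |
| Best deterministic | $qM^2/18$ | $q,M\to\infty$ |
| Best randomized | $qM^2/2$ | $M\to\infty$ |

For a general closed-loop pole $\alpha$, the ratio $\gamma^2/\sigma^2$ equals $(1+|\alpha|)/(1-|\alpha|)$. The saving from randomization is therefore unbounded over plants.

Theorem 6 is also informative at small thresholds. For $M=2$, the disagreement of the unswitched loop exceeds $M$ at about $4.6\%$ of all steps. Here $a^+\approx0.0795$, $a_1^-=a^++3$ and $a_0^-\ge4-36/19$, so $\pi^*\le1.5\cdot0.026^q$. With three bits of memory ($q=7$), the limiting fallback fraction of Algorithm 1 as $\varepsilon\to0$ is below $1.3\times10^{-11}$.

## 5. Conclusion

For finite-state supervisors that read the disagreement and are safe against every causal primary controller, the efficiency exponent is set by the number of states that select the primary input. Each such state asymptotically contributes $M^2/2\sigma^2$ with randomization and, for large $q$, $M^2/2\gamma^2$ without it.

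Two questions remain open. For fixed $q\ge2$, our bounds in general only bracket the deterministic exponent. Also, the randomized lower bound uses the primary controller's access to the supervisor's state, and we do not know whether hiding that state can improve the exponent.

## Appendix A. Proof of Theorem 1

Define $U_0=0$ and

$$U_{T+1}(\xi)=\sup_d\ \mathbb E_{\xi,d}\big[\chi(\xi')\|d\|^2+U_T(\xi')\big].\tag{10}$$

A causal primary controller can run a copy of the fallback controller, so it can produce any value of $d(k)$. By backward induction, $U_T(\xi)$ is the supremum of $\mathbb E\sum_{k<T}\|e(k)\|^2$ from the initial state $\xi$. The supremum is approached by choosing $d(k)$ as a function of $(k,\xi(k))$.

By linearity, $(Q^{1/2}x,R^{1/2}u)=\psi^0+Ge$. Here $\psi^0$ is the zero-mean response under the fallback controller alone, and $G$ is a causal stable system. Minkowski's inequality gives the upper bound with $\kappa_+=\|G\|_\infty$.

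Without noise, $e=u-K_0z_0$ and $z_0(k+1)=A_0z_0(k)+B_0u(k)+L_0Cx(k)$. Since $A_0$ is stable, these equations define a causal stable left inverse of $G$. Let $1/\kappa_-$ be its $\mathcal H_\infty$ norm, so that $\|Ge\|\ge\kappa_-\|e\|$ on every horizon $[0,T)$.

When $d(k)$ is a function of $(k,\xi(k))$, the signal $e$ depends only on the seeds and is independent of $\psi^0$. The cross term in the cost then vanishes, which gives the lower bound. ∎

## Appendix B. Proof of Lemma 2

By (2), there is $T\ge1$ with $U_T(\xi)\le T(M^2+1)$ for all $\xi$. Since $0\le U_j\le U_T$ for $j\le T$, the function $\phi=-T^{-1}\sum_{j<T}U_j$ is finite. Averaging (10) over $j=0,\dots,T-1$ gives

$$\mathbb E_{\xi,d}\big[\chi(\xi')\|d\|^2-\phi(\xi')\big]\le\frac1T\sum_{j<T}U_{j+1}(\xi)=-\phi(\xi)+\frac{U_T(\xi)}T,$$

which implies (4). ∎

## Appendix C. Proof of Lemma 3

Since $\mathscr A_0=\mathscr A_1-\mathscr B\mathscr D$, equation (3) gives

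$$d(k)=\sum_{j=\nu}^kH_j\eta(k-j)-\sum_{j<k}(1-s(j))\,\mathscr D\mathscr A_1^{k-1-j}\mathscr Bd(j).$$

The measurability claim follows by induction, as does $d(k)=0$ for $k<\nu$. The same formula shows that

$$(\hat d_0,\dots,\hat d_{\ell-1})=\mu+\mathcal T_\ell\zeta,\qquad\zeta=(\eta(k-\nu),\dots,\eta(k-\nu+\ell-1)).$$

Here $\mu$ is $\mathcal F_k$-measurable, and $\mathcal T_\ell$ is the block lower triangular Toeplitz matrix with first column $H_\nu,\dots,H_{\nu+\ell-1}$. The vector $\zeta$ is standard Gaussian and independent of $\mathcal F_k$ and of all seeds. We condition on $\mathcal F_k$ from now on.

*Small values.* In a suitable unit direction, each block of $\mu+\mathcal T_\ell\zeta$ has variance at least $\beta^2$. Whatever $\mu$ is, the block therefore has norm below $\delta$ with probability at most $2\delta/(\sqrt{2\pi}\beta)\le\delta/\beta$. This proves (5).

*Large values.* Let $\mathcal T$ be either $\mathcal T_\ell$ or its last block row, and let $\mu'$ be the corresponding part of $\mu$. Choose unit vectors $v_1,v_2$ with $v_1^\top\mathcal T=\|\mathcal T\|v_2^\top$ and $v_1^\top\mu'\ge0$. Put $\lambda=\sqrt b/\|\mathcal T\|$.

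Let $\mathcal S$ be the set of $\zeta'$ such that $0\le v_2^\top\zeta'\le1/M$ and every block of $\mu+\mathcal T_\ell(\lambda v_2+\zeta')$ has norm at least $\delta$. The standard normal density exceeds $0.24$ on $[0,1]$, so

$$\mathbb P(\zeta\in\mathcal S)\ge\frac{0.24}M-\frac{\ell\delta}\beta\ge\frac1{10M}.$$

If $\zeta\in\lambda v_2+\mathcal S$, then $\mathcal G$ holds and $\|\mu'+\mathcal T\zeta\|^2\ge b$. Shifting the Gaussian density and using $\lambda/M\le\frac12+\lambda^2/(2M^2)$ gives

$$\mathbb P(\zeta\in\lambda v_2+\mathcal S)\ge\frac{\exp(-\lambda^2/2-\lambda/M)}{10M}\ge\frac1{20M}\exp\Big(-\frac{b(1+M^{-2})}{2\|\mathcal T\|^2}\Big).$$

*The two norms.* The last block row has squared norm $\|\sum_{j<\nu+\ell}H_jH_j^\top\|\ge\sigma^2-c\rho^\ell$.

For $\mathcal T_\ell$, choose $|z|=1$ and a complex unit vector $v$ with $\|H(z)v\|=\gamma$. The input $(z^iv/\sqrt\ell)_{0\le i<\ell}$ has norm one, and its $i$th output block has norm at least $(\gamma-c\rho^i)_+/\sqrt\ell$. Summing the squares gives $\|\mathcal T_\ell\|^2\ge\gamma^2-c/\ell$.

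Both norms are at least $\beta$. Their inverse squares are therefore at most $\sigma^{-2}+c\rho^\ell$ and $\gamma^{-2}+c/\ell$ respectively, which proves (6) and (7). ∎

## Appendix D. Proof of Lemma 4

By (4), $\mathbb E\|e(k)\|^2\le M^2+1+\max\phi-\min\phi$. By (3), $\mathbb E\|\mathscr X(k)\|^2$ is then bounded in $k$.

Let $P$ solve the control Riccati equation, and put $\bar R=R+B^\top PB$ and $\tilde x=x-z_1$. Since $u-K^*x=-(1-s)d-K^*\tilde x$, completing the square and telescoping give

$$\big\langle\|x\|_Q^2+\|u\|_R^2\big\rangle=\operatorname{tr}(PW)+\big\langle\|(1-s)d+K^*\tilde x\|_{\bar R}^2\big\rangle.\tag{11}$$

The error $\tilde x$ and the residual $\tilde y=C\tilde x+v$ do not depend on the inputs. The variable $(1-s(k))d(k)$ is a function of $\tilde y(0),\dots,\tilde y(k-1)$ and the seeds.

Let $\mu(k)$ be the conditional mean of $\tilde x(k)$ given those residuals. Then $\operatorname{Cov}\tilde x(k)-\operatorname{Cov}\mu(k)$ is the error covariance of the time-varying Kalman predictor. Because $(A,C)$ is observable and $W,V\succ0$, this covariance converges to the stabilizing solution of the filter Riccati equation (Anderson and Moore, 1979, Ch. 4). So does $\operatorname{Cov}\tilde x(k)$, and hence $\mathbb E\|\mu(k)\|^2\to0$.

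The cross term in (11) therefore averages to zero. The case $s\equiv1$ gives $J_1=\operatorname{tr}(PW)+\langle\|K^*\tilde x\|_{\bar R}^2\rangle$. Since $\bar R\succeq R$, the lemma follows. ∎

## Appendix E. Proof of Theorem 5

A fallback step costs almost nothing when $d(k)$ is tiny, so we bound

$$F_\delta=\big\langle\mathbf 1_{\{s(k)=0,\ \|d(k)\|\ge\delta\}}\big\rangle.$$

Clearly $F\ge F_\delta$. In the LQG-optimal case, Lemma 4 gives $J-J_1\ge\lambda_{\min}(R)\delta^2F_\delta$. The integer $\ell$ and the number $\delta\le\beta/(10\ell M)$ will be chosen below.

### E.1 Clusters

Take $\phi$ from Lemma 2 and put $g=M^2+2$. List the primary states in increasing order of $\phi$, and cut the list wherever consecutive values differ by more than $g$. This gives clusters $\mathcal C_1,\mathcal C_2,\dots$ of sizes $q_j$, with $\sum_jq_j\le q$. The extreme values of $\phi$ on $\mathcal C_j$ satisfy $\overline\phi_j-\underline\phi_j\le(q_j-1)g$.

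Let $\pi_j$ be the frequency of $\{\xi(k)\in\mathcal C_j\}$, and let $\pi_{>j}=\sum_{i>j}\pi_i$. By (5), $\sum_j\pi_j+F_\delta\ge1-\delta/\beta\ge1/2$.

We will prove inequalities of the form

$$\pi_j\le\exp(q_j\lambda)\,(\pi_{>j}+\kappa F_\delta)\quad\text{for all }j,\tag{12}$$

with $\lambda\ge0$ and $\kappa\ge1$. They imply $\pi_j+\pi_{>j}+\kappa F_\delta\le\exp(q_j(\lambda+1))(\pi_{>j}+\kappa F_\delta)$. Chaining these over $j$ gives

$$F_\delta\ge\frac1{2\kappa}\exp(-q(\lambda+1)).\tag{13}$$

Fix $j$. Put $\Lambda=\mathcal C_1\cup\dots\cup\mathcal C_j$ and $f=(\phi-\overline\phi_j)_+$, so that $f=0$ on $\Lambda$. Call step $k$ *marked* if $\xi(k+1)\notin\Lambda$ and $\|d(k)\|\ge\delta$. Marked steps have frequency at most $\pi_{>j}+F_\delta$. A marked step with $\xi(k)\in\mathcal C_j$ is an *escape*.

### E.2 Randomized supervisors

A randomized supervisor can satisfy (4) by making rare jumps to very large values of $\phi$. We therefore weight the escapes: let $Z(k)=1+f(\xi(k+1))$ if step $k$ is an escape, and $Z(k)=0$ otherwise.

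**Step 1: upper bound on $\langle Z\rangle$.** Let $I(k)=1$ if there is a marked step $i<k$ with $\xi(i+1),\dots,\xi(k)\notin\Lambda$, and $I(k)=0$ otherwise. If $i$ is the last such step, then $i\ge\nu$ and $d(i+1),\dots,d(k-1)$ all have norm below $\delta$. Repeated use of (5) gives

$$\mathbb EI(k)\le\sum_{i<k}2^{-(k-1-i)}\,\mathbb P(i\text{ is marked}).$$

Hence $\langle I\rangle\le2(\pi_{>j}+F_\delta)$.

Consider the bounded sequence $Y(k)=I(k)f(\xi(k))$.

- If $I(k)=1$, then $Y(k+1)=f(\xi(k+1))$. By (4) and Jensen's inequality, its conditional mean given $\mathcal F_k$ is at least $Y(k)-g$.
- If $I(k)=0$, then $Y(k)=0\le Y(k+1)$. Every escape falls in this case and has $Y(k+1)=f(\xi(k+1))$.

The increments of $Y$ average to zero, so $\langle\mathbf 1_{\{k\text{ is an escape}\}}f(\xi(k+1))\rangle\le g\langle I\rangle$. Adding the frequency of escapes gives

$$\langle Z\rangle\le3g\,(\pi_{>j}+F_\delta).\tag{14}$$

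**Step 2: one transition.** For $\xi\in\mathcal C_j$ and any $d$, put

$$\alpha=\mathsf P(\mathcal C_j\mid\xi,d),\qquad\alpha'=\mathbb E_{\xi,d}\big[\mathbf 1_{\{\xi'\notin\Lambda\}}(1+f(\xi'))\big].$$

By (4), the variable $\phi(\xi')-\underline\phi_j+g-\chi(\xi')\|d\|^2$ has mean at least $1$. It is negative on the lower clusters, at most $q_jg-\|d\|^2$ on $\mathcal C_j$, and at most $q_jg(1+f(\xi'))$ outside $\Lambda$. Thus

$$\alpha\,(q_jg-\|d\|^2)+q_jg\,\alpha'\ge1.$$

With $\theta=1/(q_jg)$, it follows that $\alpha+\alpha'\ge\theta$ always, and that $\alpha'\ge\theta$ when $\|d\|^2\ge q_jg$.

**Step 3: lower bound on $\langle Z\rangle$.** Start the supervisor in $\mathcal C_j$ and feed it a fixed sequence of $\ell$ inputs, all of norm at least $\delta$, the last with squared norm at least $q_jg$. Stop when it leaves $\mathcal C_j$.

The expected weight $Z$ collected is at least $\theta^\ell$. Indeed, by Step 2 it is at least $\theta$ from any state of $\mathcal C_j$ when one input remains. If it is at least $\theta^i$ when $i$ inputs remain, then it is at least $\alpha'+\alpha\theta^i\ge\theta^{i+1}$ when $i+1$ remain.

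In the closed loop, a supervisor with $\xi(k)\in\mathcal C_j$ receives the inputs $\hat d_0,\hat d_1,\dots$ of Lemma 3, up to and including the step at which it leaves $\mathcal C_j$. The seeds $\omega(k),\omega(k+1),\dots$ are independent of these inputs and of $\mathcal F_k$. So (6) with $b=q_jg$ yields

$$\mathbb E\Big[\sum_{i<\ell}Z(k+i)\ \Big|\ \mathcal F_k\Big]\ge\mathbf 1_{\{\xi(k)\in\mathcal C_j\}}\frac{\theta^\ell}{20M}\exp\Big(-\frac{q_jg}2(1+M^{-2})(\sigma^{-2}+c\rho^\ell)\Big).\tag{15}$$

**Step 4: conclusion.** Take $\ell=\lceil2\log M/\log(1/\rho)\rceil$ and $\delta=\beta/(10\ell M)$. Then $\rho^\ell\le M^{-2}$, and $\theta^{-\ell}\le g^{q_j\ell}\le\exp(cq_j\log^2M)$.

Averaging (15) over $k$ and applying (14) gives (12) with $\kappa=1$ and $\lambda=M^2/(2\sigma^2)+c\log^2M$. Now (13) proves (8). The additional factor $\lambda_{\min}(R)\delta^2\ge\exp(-c\log M)$ in the bound for $J-J_1$ is absorbed in the error term.

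### E.3 Deterministic supervisors

Here (4) holds surely, so every transition satisfies $\phi(\xi')\ge\phi(\xi)+\chi(\xi')\|d\|^2-g$. This has two consequences.

- No transition leads directly from a cluster to a lower cluster.
- Starting in $\mathcal C_j$, the supervisor cannot stay there through $\ell$ inputs of total energy at least $(q_j+\ell)g$, because $\phi$ would rise by at least $q_jg$.

If those inputs all have norm at least $\delta$, an escape must therefore occur.

Take $\ell=\lceil\sqrt q\rceil$ and apply (7) with $b=(q_j+\ell)g$. Since $g(1+M^{-2})\le M^2+5$ and $q_j/\ell\le\sqrt q$,

$$\frac b2(1+M^{-2})(\gamma^{-2}+c/\ell)\le q_j\lambda+c\sqrt q\,M^2,\qquad\lambda:=\frac{M^2+5}{2\gamma^2}.$$

Let $E_j$ be the frequency of escapes. Averaging over $k$ gives

$$\pi_j\le\Omega\exp(q_j\lambda)E_j,\qquad\Omega:=\exp(c_1\sqrt q\,M^2).\tag{16}$$

The constant $c_1$ does not depend on $\delta$, and we take it large enough that $\Omega\ge20\ell M$. We may thus choose $\delta=\beta/\Omega$.

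Escapes into fallback states have frequency at most $F_\delta$. Every other escape enters the set $\bigcup_{i>j}\mathcal C_i$. Entries into this set are as frequent as exits from it, and every exit goes to a fallback state. Exits with $\|d(k)\|\ge\delta$ have frequency at most $F_\delta$. By (5), the remaining exits have frequency at most $(\delta/\beta)\pi_{>j}$. Hence

$$E_j\le2F_\delta+\pi_{>j}/\Omega.$$

Substituting this into (16) gives (12) with $\kappa=2\Omega$. By (13), $F_\delta\ge(4\Omega)^{-1}\exp(-q(\lambda+1))$, which proves (9). The additional factor $\lambda_{\min}(R)\beta^2\Omega^{-2}$ for $J-J_1$ is again absorbed. ∎

## Appendix F. Proof of Theorem 6

**Item 1.** Put $\phi(i)=i/\varepsilon$. We claim that

$$\mathbb E_{\xi,d}\big[\phi(\xi')-\chi(\xi')\|d\|^2\big]\ge\phi(\xi)-M^2.$$

If $\varepsilon b>1$, or if $\xi=q$ and $b\ge0$, then $\xi'=q$ and the claim is immediate. In every other case $\mathbb E_{\xi,d}\phi(\xi')-\phi(\xi)\ge b=\|d\|^2-M^2$, which suffices. Summing over $k$ and using $0\le\phi\le q/\varepsilon$ proves item 1.

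**Item 2.** In this part, the constants in $\mathcal O(\cdot)$ may depend on $M$ and $q$.

*Moments.* Choose norms with $\|\mathscr A_iX\|_{(i)}\le\rho\|X\|_{(i)}$, scaled so that $\|X\|_{(0)}\le\|X\|_{(1)}\le c\|X\|_{(0)}$. Let $Y(k)=\|\mathscr X(k)\|_{(\chi(\xi(k)))}^4$. Convexity of the fourth power gives

$$Y(k+1)\le\rho\|\mathscr X(k)\|_{(s(k))}^4+c\|\eta(k)\|^4.$$

The change of norm can increase $\|\mathscr X(k)\|$ only when the supervisor leaves state $q$. That has conditional probability at most $\varepsilon M^2$. Hence $\mathbb EY(k+1)\le\rho(1+c\varepsilon M^2)\mathbb EY(k)+c$, and $\mathbb E\|\mathscr X(k)\|^4=\mathcal O(1)$ uniformly in $k$ and in small $\varepsilon$.

It follows that the state changes at a given step with probability at most $\varepsilon\mathbb E|b|=\mathcal O(\varepsilon)$. It also follows that

$$\mathbb P(\varepsilon b>1)\le\mathbb E\big[\varepsilon b\,\mathbf 1_{\{\varepsilon b>1\}}\big]\le\varepsilon^2\mathbb Eb^2=\mathcal O(\varepsilon^2).\tag{17}$$

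*Averaging.* Let $\psi$ satisfy $|\psi(X)-\psi(X')|\le c(1+\|X\|+\|X'\|)\|X-X'\|$. Let $\bar\psi_0,\bar\psi_1$ be its means under the stationary Gaussian laws of $\mathscr A_0,\mathscr A_1$.

Outside an event of probability $\mathcal O(\ell\varepsilon)$, the supervisor's state is constant on $[k-\ell,k]$. If that state is $i$, then

$$\mathscr X(k)=\mathscr A_{\chi(i)}^\ell\mathscr X(k-\ell)+\sum_{j=1}^\ell\mathscr A_{\chi(i)}^{j-1}\Gamma\eta(k-j).$$

The sum is independent of $\xi(k-\ell)$. The moment bound and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\mathbf 1_{\{\xi(k)=i\}}\psi(\mathscr X(k))\big]=\mathbb P(\xi(k-\ell)=i)\,\bar\psi_{\chi(i)}+\mathcal O\big(\sqrt{\ell\varepsilon}+\rho^\ell\big).$$

Take $\ell=\lceil\varepsilon^{-1/2}\rceil$, and let $\pi_i$ now denote the frequency of state $i$. Then

$$\big\langle\mathbf 1_{\{\xi=i\}}\psi(\mathscr X)\big\rangle=\pi_i\bar\psi_{\chi(i)}+o(1)\quad\text{as }\varepsilon\to0.\tag{18}$$

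*Balance.* For $i<q$, moves out of $\{0,\dots,i\}$ are as frequent as moves into it. By (17),

$$\varepsilon\big\langle\mathbf 1_{\{\xi=i\}}b_+\big\rangle=\varepsilon\big\langle\mathbf 1_{\{\xi=i+1\}}(-b)_+\big\rangle+\mathcal O(\varepsilon^2).$$

By (18), $\pi_ia^+=\pi_{i+1}a_{\chi(i+1)}^-+o(1)$. Together with $\sum_i\pi_i=1$, this gives $\pi_q\to\pi^*$, and so $F\to\pi^*$.

The stage cost is $\mathscr X^\top\mathscr Q_{s(k)}\mathscr X$, where $\mathscr Q_i=\operatorname{diag}(Q,0,0)+\mathscr K_i^\top R\mathscr K_i$. Replacing $s(k)$ by $\chi(\xi(k))$ changes its mean by $\mathcal O(\sqrt\varepsilon)$. Then (18) gives $J\to(1-\pi^*)J_1+\pi^*J_0$.

**Item 3.** A centered Gaussian vector $X\in\mathbb R^N$ with covariance at most $\lambda I$ satisfies, by diagonalization,

$$\mathbb E\exp\Big(\frac{(1-\theta)\|X\|^2}{2\lambda}\Big)\le\theta^{-N/2},\qquad0<\theta<1.\tag{19}$$

Apply this to $d^{(1)}$ with $\lambda=\sigma^2$ and $\theta=M^{-2}$. Using $x_+\le\exp(\kappa x)/\kappa$ with $\kappa=(1-\theta)/(2\sigma^2)$, we get $a^+\le cM^m\exp(-M^2/2\sigma^2)$.

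For large $M$, both $a_i^-$ lie in $[M^2/2,M^2]$. Hence $\pi^*\le2r^q\le2(a^+)^q$, and item 3 follows from item 2. ∎

## Appendix G. Proof of Theorem 7

**Item 1.** Put $\phi(i)=ih$ and $\phi(o_j)=(q-j)_+M^2$. Then $0\le\phi\le(q-1)M^2$, and $\phi(o_t)=0$ because $t\ge q$. Every transition satisfies

$$\phi(\xi')-\phi(\xi)\ge\chi(\xi')\|d\|^2-M^2.$$

For a transition into a primary state, this follows from $h\lfloor(\|d\|^2-M)/h\rfloor>\|d\|^2-M^2$. A trigger moves $\phi$ to its maximum, and each further dwell step lowers $\phi$ by at most $M^2$. Summing over the window proves item 1. In particular, $\|e(k)\|\le\bar M:=\sqrt q\,M$.

**Items 2 and 3.** Let $\mathscr X^i$ be the trajectory driven by the same noise when $u_i$ is always applied. Both are centered Gaussian with uniformly bounded covariances. By (3), $\|\mathscr X(k)-\mathscr X^0(k)\|\le c\bar M$.

Call $k$ *regular* if $\|\mathscr X^0(k)\|+\|\mathscr X^1(k)\|\le c_2\bar M$. Choose $c_2$ so that

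$$\mathbb P(k\text{ is not regular})\le\exp(-\bar M^2/\sigma^2)\le\mathcal E^2.\tag{20}$$

At regular times, both $\|\mathscr X\|$ and $\|\mathscr X-\mathscr X^1\|$ are at most $c\bar M$.

*Relapses.* Let $\tau$ be a trigger. Consider the first $\lceil M\rceil$ disagreements that would occur from time $\tau+t$ on if $u_1$ were applied from then on. Say that $\tau$ *relapses* if one of them has norm at least $M$.

Given $\eta(0),\dots,\eta(\tau-1)$, the $i$th of these disagreements ($i\ge0$) is Gaussian with mean $\mathscr D\mathscr A_1^i\mathscr A_0^t\mathscr X(\tau)$ and covariance at most $cI$. If $\tau$ is regular, the mean has norm at most $c\rho^t\sqrt q\,M\le c\rho^t\sqrt t\,M$, which is at most $M/2$ for $t\ge t_0$. A regular trigger therefore relapses with conditional probability at most $c\lceil M\rceil\exp(-M^2/c)$, which is at most $1/2$ for $M\ge M_0$.

*Other triggers.* Suppose that $\tau$ and $\tau+t$ are regular, that $\tau$ does not relapse, and that $\tau'$ is the next trigger. Then step $\tau+t+\lceil M\rceil$ begins at level $0$, and $\tau'\ge\tau+t+\lceil M\rceil$.

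Let $\tau'-\ell+1$ be the last step up to $\tau'$ that begins at level $0$. On the window $[\tau'-\ell+1,\tau']$ the level is never truncated at zero, so its increments sum to at least $q$. Hence $\sum\|d(k)\|^2\ge qh+\ell M$ over the window.

On the same window,

$$d(k)-\mathscr D\mathscr X^1(k)=\mathscr D\mathscr A_1^{k-\tau-t}\big(\mathscr X(\tau+t)-\mathscr X^1(\tau+t)\big).$$

Stacked over the window, this difference has norm at most $c\rho^M\bar M\le\sqrt{qh}/(2M)$ for $M\ge M_0$. Therefore

$$\sum_{k=\tau'-\ell+1}^{\tau'}\|\mathscr D\mathscr X^1(k)\|^2\ge(1-M^{-1})(qh+\ell M).\tag{21}$$

For fixed $\tau'$ and $\ell$, the left side is the squared norm of a centered Gaussian vector in $\mathbb R^{m\ell}$ with covariance at most $\gamma^2I$. Apply Markov's inequality and (19) with $\theta=1/M$. For a fixed time $\tau'$, the probability that (21) holds for some $\ell$ is at most

$$\sum_{\ell\ge1}M^{m\ell/2}\exp\Big(-\frac{(1-M^{-1})^2(qh+\ell M)}{2\gamma^2}\Big)\le\exp\Big(-\frac{(1-M^{-1})^3qM^2}{2\gamma^2}\Big)\le\mathcal E,$$

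because the ratio of this geometric series is at most $1/2$ for $M\ge M_0$.

If $q=1$, then $\ell=1$, and the covariance is at most $\sigma^2I$. In that case $\gamma$ may be replaced by $\sigma$ here, and (20) remains valid.

*Counting.* Let $\lambda$ be the frequency of triggers. Each trigger $\tau'$ except the first has a predecessor $\tau$, and one of three cases occurs:

- $\tau$ or $\tau+t$ is not regular;
- $\tau$ is regular and relapses;
- (21) holds at $\tau'$ for some $\ell$.

Hence $\lambda\le2\mathcal E^2+\lambda/2+\mathcal E$, so $\lambda\le6\mathcal E$. Each trigger causes $t$ fallback steps, which gives $F\le6t\mathcal E$.

*Cost.* With $\mathscr Q_i$ as in Appendix F, let $P_1$ solve $P_1=\mathscr Q_1+\mathscr A_1^\top P_1\mathscr A_1$, so that $J_1=\operatorname{tr}(\Gamma^\top P_1\Gamma)$. Telescoping $\mathscr X^\top P_1\mathscr X$ along (3) gives

$$\big\langle\mathscr X^\top\mathscr Q_s\mathscr X\big\rangle-J_1=\big\langle(1-s)\,\mathscr X^\top(\mathscr Q_0+\mathscr A_0^\top P_1\mathscr A_0-P_1)\mathscr X\big\rangle.$$

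Regular times contribute at most $c\bar M^2F$ in absolute value. Since $\mathbb E\|\mathscr X(k)\|^4\le c\bar M^4$, the Cauchy–Schwarz inequality and (20) bound the contribution of the other times by $c\bar M^2\mathcal E$. Thus $|J-J_1|\le cqM^2t\,\mathcal E$. ∎
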